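\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Variance Reduced Block Coordinate Descent\\ with Coupled Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that sample both components and coordinate blocks rely on a regularizer that separates over the blocks. Fused lasso, total variation and graph penalties do not separate. We determine, up to logarithmic factors, how many partial gradients are needed when smooth terms of the regularizer couple neighboring blocks of an arbitrary graph. The answer is governed by the volume growth of the graph. If the coupling is $t$ times stiffer than the loss, accelerated coordinate descent slows down by a factor $t^{1/2}$. We show that the unavoidable slowdown is only $t^{1/6}$ on a chain and $t^{1/4}$ on an image grid, while on an expander nothing can be gained. The upper bound comes from a single-loop accelerated variance reduced method on overlapping weighted blocks. The lower bound holds for every graph and every randomized algorithm, even when the regularizer is fully known.
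\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F^P(x)=F(x)+P(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth convex components $f_i$ and a known convex regularizer $P$. The variable is cut into $B$ blocks. The unit of cost is a \emph{partial gradient}, that is, one block of the gradient of one $f_i$. Let $L$ be the smoothness of the components, $L_B$ the smoothness of $F$ in one block, and $\mu$ the strong convexity of $P$. In this section we drop logarithms and, for earlier work, the additive cost $nB$ of one pass.

Variance reduction \cite{svrg} saves work across components. Its accelerated form, Katyusha \cite{katyusha}, uses $B\sqrt{nL/\mu}$ partial gradients. Coordinate descent \cite{nesterov12} saves work across blocks, because $L_B$ can be $B$ times smaller than the smoothness of $F$. Its accelerated forms \cite{approx,apcg} use $nB\sqrt{L_B/\mu}$ partial gradients.

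MRBCD \cite{mrbcd} and S2CD \cite{s2cd} sample in both ways, and Shen, Qian, Zhang and Zhou \cite{avrbcd} accelerated this combination in their method AVRBCD. Their bound worsens by a factor $\sqrt B$ when a regularizer is present. They suspected that the factor came from the proof, and a later method avoids it \cite{adsg}. All of these block methods, however, require $P$ to be separable. This leaves the underlying question: what does a regularizer really cost a block method?

Structured regularizers usually couple blocks that are neighbors in a graph $G$. Let $W$ be the smoothness of the coupling terms. Two treatments are available. The first moves these terms into the smooth part and uses $nB\sqrt{(L_B+W)/\mu}$ partial gradients. Primal-dual coordinate methods \cite{fb,purecd} likewise let the coupling limit their step sizes. The second puts all of $P$ into a proximal step, as do Katyusha, accelerated proximal gradient \cite{fista} and ASVRCD \cite{asvrcd}, or into an inner loop, as gradient sliding does \cite{sliding}. This removes $W$, but the rate then depends on the global smoothness instead of $L_B$. For $n=1$ and $L=W=BL_B$, both treatments lose a factor $\sqrt B$.

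We show that the true cost depends on the geometry of $G$. Let $\Ball(l,r)$ be the set of blocks within graph distance $r$ of block $l$, and define
\begin{equation}\label{eq:omega}
\begin{aligned}
\omega_l&=\max\Big\{\omega\in(0,\sqrt L\,]:\ L_B\,\big|\Ball\big(l,\sqrt W/\omega\big)\big|\ge\omega^2\Big\},\\
\Gamma&=\sum_{l=1}^B\min\{n\omega_l,\sqrt{nL}\}.
\end{aligned}
\end{equation}
Our main result is that, for every graph, the number of partial gradients needed is
\[
\tilde\Theta\big(nB+\Gamma/\sqrt\mu\big).
\]
Informally, a ball of $k$ blocks must be refreshed at rate $\sqrt{kL_B}$ to keep up with the loss. If its radius is $r$, it must also be refreshed at rate $\sqrt W/r$ to keep up with the regularizer. The number $\omega_l$ balances the two rates. Our contributions are the following.
\begin{enumerate}
\item We give a method, Soft Block Descent (SBD), that attains this bound (Theorem~\ref{thm:upper}). For $n=1$ and $L=W=BL_B$, it reduces the factor $\sqrt B$ to $B^{1/6}$ on a chain and to $B^{1/4}$ on a square grid.
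\item We prove a matching lower bound for every graph, against all randomized algorithms (Theorem~\ref{thm:lower}). No span condition is imposed, and queries may be made anywhere.
\item We show that the exponents $1/6$ and $1/4$ are already optimal for the Huber-smoothed fused lasso and total variation penalties on vector-valued signals (Theorem~\ref{thm:tv}).
\end{enumerate}
Earlier lower bounds cover whole component gradients \cite{ws}, and span-restricted block methods under affine constraints \cite{ligrigas}. We know of no earlier characterization in terms of the coupling graph.

\section{Preliminary}
This section fixes the model, recalls two standard tools, and evaluates \eqref{eq:omega} on examples.

\subsection{Notation \& Assumptions}
The $l$th block of $x$ is $[x]_l$, and $s=\lfloor\log_2B\rfloor+1$. Each $f_i$ is convex and $L$-smooth, and $F$ is $L_B$-smooth in each block, where $0<L_B\le L$. The regularizer has the form
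\begin{equation}\label{eq:reg}
P(x)=\sum_{l=1}^BP_l([x]_l)+\sum_j\psi_j(K_jx).
\end{equation}
Each $P_l$ is proper, closed and $\mu$-strongly convex, and may be non-smooth. Each $\psi_j$ is convex and $1$-smooth. The matrix $K_j$ acts only on the blocks of one clique of $G$, for example a vertex or an edge. The matrix $K$ obtained by stacking the $K_j$ satisfies $\|K\|^2\le W$, where $W>0$. We assume $\mu>0$ until Corollary~\ref{cor:main}.

An algorithm is given $P$, the parameters, and a point $x_0$ within distance $R$ of the minimizer $x^*$. A query $(i,l,x)$ returns $[\nabla f_i(x)]_l$. The algorithm \emph{solves} an instance if its output satisfies $\E F^P(\hat x)-F^P(x^*)\le\epsilon$. Let $N_\epsilon$ be the least worst-case expected number of queries with which a randomized algorithm solves all instances, of all block sizes.

If $h$ is supported on a set $Q$ of blocks, then $x+h$ is the average of $|Q|$ points that each differ from $x$ in one block. Convexity therefore gives
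\begin{equation}\label{eq:group}
F(x+h)\le F(x)+\ip{\nabla F(x)}{h}+\tfrac12\min\{L,|Q|L_B\}\|h\|^2 .
\end{equation}

\subsection{Variance Reduction}
Given a snapshot $\tilde x$ and independent uniform indices $i_1,\dots,i_m$, the vector
\begin{equation}\label{eq:vr}
v=\nabla F(\tilde x)+\frac1m\sum_{t=1}^m\big(\nabla f_{i_t}(u)-\nabla f_{i_t}(\tilde x)\big)
\end{equation}
is an unbiased estimate of $\nabla F(u)$. As in \cite{katyusha}, we control its variance by the standard inequality \cite[Theorem 2.1.5]{book}
\begin{equation}\label{eq:coco}
\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(\tilde x)\|^2\le2L\big(F(\tilde x)-F(u)-\ip{\nabla F(u)}{\tilde x-u}\big).
\end{equation}

\subsection{Primal-Dual Form}
Introduce a dual vector $y_j$ for each coupling term. For $z=(x,y)$, put
\[
\varphi(z)=\sum_lP_l([x]_l)+\sum_j\psi_j^*(y_j),\qquad Sz=(K^\top y,\,-Kx).
\]
Each conjugate $\psi_j^*$ is $1$-strongly convex. The matrix $S$ is skew-symmetric, with $\|S\|\le\sqrt W$. We call the vectors $[x]_l$ and $y_j$ the \emph{pieces} of $z$, and we pad vectors of $\R^d$ with zeros when they meet $z$. With $y_j^*=\nabla\psi_j(K_jx^*)$, optimality reads
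\begin{equation}\label{eq:kkt}
0\in\partial\varphi(z^*)+Sz^*+\nabla F(x^*).
\end{equation}

\subsection{Volume Growth}
The values $\omega$ admitted in \eqref{eq:omega} form an interval $(0,\omega_l]$, and $\sqrt{L_B}\le\omega_l\le\bar\omega:=\sqrt{\min\{L,BL_B\}}$. Suppose that $W\ge L_B$. Counting the vertices of a ball gives the following values.
\begin{itemize}
\item If $G$ has no edges, then $\omega_l=\sqrt{L_B}$.
\item On a cubical grid of fixed dimension $D$,
\begin{equation}\label{eq:grid}
\omega_l=\Theta\Big(\min\big\{\bar\omega,\ \sqrt{L_B}\,(W/L_B)^{D/(2D+4)}\big\}\Big).
\end{equation}
\item On the complete graph, $\omega_l=\min\{\bar\omega,\sqrt W\}$. Up to a factor $O(s)$, the same holds on every graph of diameter $O(s)$, including expanders of bounded degree.
\end{itemize}
Thus the better of the two earlier treatments is optimal for the complete graph, and sparsity of $G$ alone does not help.

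\section{Methodology}
We first construct the blocks on which SBD operates. We then state the method and describe its implementation. From here through Lemma~\ref{lem:step}, we rescale $x$ so that $\mu=1$. This divides $L$, $L_B$ and $W$ by $\mu$, and it divides $\omega_l$ and $\Gamma$ by $\sqrt\mu$.

\subsection{Soft Blocks}
Merging neighboring blocks into larger ones is not enough, since a single cut edge can still have stiffness of order $W$. We use gradual boundaries instead, as in overlapping Schwarz methods \cite{taixu}.

A family of \emph{soft blocks} is a finite set of nonzero functions $\chi_c:\{1,\dots,B\}\to[0,1]$ with $\sum_c\chi_c\equiv1$. Let $Q_c$ be the support of $\chi_c$, and put
\[
L_c=\min\{L,|Q_c|L_B\},\qquad
\sigma_c=\sqrt W\max_{\dist(l,l')\le1}|\chi_c(l)-\chi_c(l')|.
\]
For each coupling term $j$, fix a block $l(j)$ in its clique. Let $X_c$ be the diagonal matrix that multiplies $[x]_l$ by $\chi_c(l)$ and $y_j$ by $\chi_c(l(j))$. The commutator $C_c=SX_c-X_cS$ is symmetric, and
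\begin{equation}\label{eq:sum}
\sum_cX_c=I,\qquad\sum_cC_c=0 .
\end{equation}

\begin{lemma}\label{lem:comm}
$\|C_c\|\le\sigma_c$.
\end{lemma}
\begin{proof}
For unit vectors $a,b$, let $g(t)=a^\top e^{-\mathrm itX_c}Se^{\mathrm itX_c}b$. Then $|g|\le\sqrt W$ on $\R$, and $g'(0)=\mathrm i\,a^\top C_cb$. The matrix $S$ only joins pieces attached to equal or adjacent blocks. Hence $g$ is a finite sum of exponentials $e^{\mathrm i\theta t}$ with $|\theta|\le\sigma_c/\sqrt W$. Bernstein's inequality \cite[Theorem 11.1.2]{boas} states that $|g'|\le\theta_0\sup_\R|g|$ on $\R$ for an entire function of exponential type $\theta_0$. Here it gives $|g'(0)|\le\sigma_c$.
\end{proof}

\begin{lemma}\label{lem:cover}
Every graph has a family of soft blocks such that each block lies in at most $s$ supports, and $\sqrt{L_c}+\sigma_c\le147\,s\,\omega_l$ whenever $l\in Q_c$.
\end{lemma}
The proof, given in the appendix, adapts the ball growing of Awerbuch and Peleg \cite{ap} to radii that vary over the graph.

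\subsection{Soft Block Descent}
Take the soft blocks of Lemma~\ref{lem:cover} and set
\[
\pi_c=4\big(1+\sqrt{L_c}+\sigma_c\big),\qquad \eta=\Big(\sum_c\pi_c\Big)^{-1}\le\frac14 .
\]
Call $c$ \emph{sampled} if $\pi_c>8\sqrt{L/n}$, and \emph{exact} otherwise. Put $\alpha_3=4\eta\sqrt{L/n}$ if some $c$ is sampled, and $\alpha_3=0$ if none is. In both cases $\alpha_3\le1/2$. Let $\alpha_1=1-\eta-\alpha_3$.

Given $z$, $c$ and a gradient estimate $v$, the \emph{local step} is the vector $\Delta$ that vanishes outside the support of $X_c$ and satisfies, on that support,
\begin{equation}\label{eq:local}
0\in\pi_cX_c^{-1}\Delta+\partial\varphi(z+\Delta)+S(z+\Delta)+v .
\end{equation}
This is the optimality condition of a $\pi_c$-strongly convex-concave saddle problem, so $\Delta$ exists and is unique. Computing it requires no queries.

\begin{algorithm}[t]
\caption{Soft Block Descent (SBD)}\label{alg}
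\begin{algorithmic}[1]
\STATE $x,w,\tilde x\leftarrow x_0$; $y_j\leftarrow\nabla\psi_j(K_jx_0)$; write $z=(x,y)$;
\FOR{$t=1$ \TO $T$}
\STATE $u\leftarrow\alpha_1w+\eta x+\alpha_3\tilde x$;\label{line:couple}
\STATE draw $c$ with probability $\eta\pi_c$;
\STATE on the blocks of $Q_c$, compute $v=\nabla F(u)$ if $c$ is exact, and the estimate \eqref{eq:vr} with $m=\lceil\sqrt{nL}/\pi_c\rceil$ if $c$ is sampled;
\STATE find $\Delta'$, supported on the support of $X_c$, with $\|\Delta'-\Delta\|^2\le\frac{\eta}{32}\|\Delta\|^2$, where $\Delta$ solves \eqref{eq:local};\label{line:solve}
\STATE with probability $q=\alpha_3+\eta/2$, set $\tilde x\leftarrow w$;
\STATE $z\leftarrow z+\Delta'-C_c\Delta'/\pi_c$;\label{line:kick}
\STATE $w\leftarrow u+(\text{the $x$ part of }X_c\Delta')/\pi_c$;
\ENDFOR
\RETURN one proximal gradient step from $x$, with step size $1/(L+W)$ and proximal term $\sum_lP_l$.
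\end{algorithmic}
\end{algorithm}

Whenever $\tilde x$ changes, $\nabla F(\tilde x)$ is recomputed only on the supports of the sampled soft blocks. Line~\ref{line:couple} is the three-point coupling of Katyusha and AVRBCD. The random snapshot update comes from \cite{loopless}, and sampling by square roots of smoothness constants comes from \cite{nuacdm}.

The new ingredient is the commutator in line~\ref{line:kick}. It plays the role that extrapolation plays in PURE-CD \cite{purecd}. An implicit step weighted by $X_c$ disturbs the distance to $z^*$ by a quadratic form in $C_c$, evaluated at the new iterate. The correction moves this form to the old iterate, where it averages to zero by \eqref{eq:sum}. The step size is then limited by $\sigma_c$, which can be far smaller than $\sqrt W$.

\subsection{Implementation without Full Vector Operations}\label{sec:impl}
An iteration changes $x$ only on $Q_c$ and its neighbors. Let $\beta=\eta/(\eta+\alpha_3)$ and $\bar w=w-\beta x-(1-\beta)\tilde x$. Then $u=\beta x+(1-\beta)\tilde x+\alpha_1\bar w$. Between snapshot changes, an iteration multiplies $\bar w$ by $\alpha_1$ and adds a vector supported on $Q_c$ and its neighbors. Storing $\bar w$ as a scalar times a vector therefore avoids full vector updates, as in \cite{leesidford,approx,avrbcd}. If all soft blocks are exact, the snapshot can be dropped.

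Line~\ref{line:solve} can use the linearly convergent method of Chambolle and Pock \cite[Algorithm 3]{cp}, started at $\Delta'=0$. With moduli $\pi_c$ and coupling norm $\sqrt W$, it needs $\tilde O(1+\sqrt W/\pi_c)$ iterations. Each one uses only the proximal maps and the matrices $K_j$ that belong to the soft block.

\section{Convergence Analysis}
We first bound the progress of one iteration, and then count queries.

\subsection{Linear Convergence}
Let $\bar F(x)=F(x)-F(x^*)-\ip{\nabla F(x^*)}{x-x^*}\ge0$. A superscript $+$ marks the state after one iteration.

\begin{lemma}\label{lem:step}
Conditionally on the current state of Algorithm~\ref{alg},
\[
\E\Big[\tfrac12\|z^+-z^*\|^2+\bar F(w^+)\Big]\le\Big(1+\frac\eta4\Big)\Big[\frac{1-\eta}2\|z-z^*\|^2+\alpha_1\bar F(w)+\alpha_3\bar F(\tilde x)\Big].
\]
\end{lemma}
The proof is in the appendix. The next theorem is stated in the original scaling.

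\begin{theorem}\label{thm:upper}
Let $\Lambda=\log\big(3+\frac{(L+W+\mu)^2R^2}{\mu\epsilon}\big)$. With $T=\lceil4\Lambda/\eta\rceil$, SBD solves every instance. Its expected number of queries is
\[
O\big((s\,nB+s^2\,\Gamma/\sqrt\mu)\,\Lambda\big).
\]
\end{theorem}
\begin{proof}
Work first with $\mu=1$, and let $\Phi=\frac12\|z-z^*\|^2+\bar F(w)+\bar F(\tilde x)$. We have $\E\bar F(\tilde x^+)=q\bar F(w)+(1-q)\bar F(\tilde x)$ and $\alpha_1+q=\alpha_3+1-q=1-\eta/2$. Lemma~\ref{lem:step} therefore gives
\[
\E\Phi^+\le(1+\eta/4)(1-\eta/2)\Phi\le(1-\eta/4)\Phi .
\]
Initially, $\Phi\le\frac12(1+W+2L)\|x_0-x^*\|^2$. In the original scaling, the last iterate thus satisfies
\[
\E\|x-x^*\|^2\le\big(1+(W+2L)/\mu\big)R^2e^{-\Lambda}.
\]
A proximal gradient step from any $x$ has suboptimality at most $\frac{L+W}2\|x-x^*\|^2$ \cite[Lemma 2.3]{fista}. This proves the accuracy claim.

To count queries, take $\mu=1$ again. Per $1/\eta$ iterations, soft block $c$ is drawn $\pi_c$ times in expectation, and the snapshot changes $q/\eta\le4\sqrt{L/n}+1/2$ times. An exact $c$ thus costs $n\pi_c\le8\sqrt{nL}$ queries for each block of $Q_c$. A sampled $c$ costs at most $2(\sqrt{nL}+\pi_c)+4\sqrt{nL}+n/2$ for each block, and it has $\sqrt{nL}<n\pi_c/8$. In both cases, the cost for a block $l\in Q_c$ is
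\[
O\big(n+\pi_c+\min\{n\pi_c,\sqrt{nL}\}\big)=O\big(n+s\min\{n\omega_l,\sqrt{nL}\}\big),
\]
by Lemma~\ref{lem:cover} and $\omega_l\le\sqrt L$. Each block lies in at most $s$ supports. The first snapshot and the final step add at most $2nB$ queries.
\end{proof}

\subsection{Overall Complexity}
The saving in queries carries over to arithmetic. Consider empirical risk minimization with a dense $n\times d$ data matrix $A$ and one coordinate per block. Suppose that $G$ has bounded degree, each coordinate meets $O(1)$ scalar coupling terms, and scalar proximal maps take constant time. Declare all soft blocks exact, which the proof of Lemma~\ref{lem:step} permits, and maintain $Ax$ and $A\bar w$. By Section~\ref{sec:impl}, an iteration then costs $\tilde O(|Q_c|(n+\sqrt W/\pi_c))$ when $\mu=1$. Once the soft blocks are built, the expected total cost is
\[
\tilde O\Big(nd+\frac{n\sum_l\omega_l+d\sqrt W}{\sqrt\mu}\Big).
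\]
The term $\sqrt W$ no longer multiplies the size $nd$ of the data.

Non-smooth couplings can be handled by smoothing. If $\sum_j\psi_j$ is $M$-Lipschitz, its Moreau envelope gives an instance with $W=O(M^2\|K\|^2/\epsilon)$. Without strong convexity, \eqref{eq:grid} and Corollary~\ref{cor:main} below then give the query bound
\[
\tilde O\Big(nB+nBR\,L_B^{\frac1{D+2}}\,(M\|K\|)^{\frac D{D+2}}\,\epsilon^{-\frac{D+1}{D+2}}\Big)
\]
on a $D$-dimensional grid, for $\epsilon\le M^2\|K\|^2/L_B$. The rate is $\epsilon^{-2/3}$ for the fused lasso and $\epsilon^{-3/4}$ for image total variation. Smoothing followed by accelerated coordinate descent gives $\epsilon^{-1}$.

\section{Lower Bound}
The hard instance branches Nesterov's quadratic chain \cite{book} into a tree. Each edge of the tree can be crossed only by querying one particular pair $(i,l)$. Between two crossings, the regularizer spreads the signal from one block over $k$ blocks. This allows links of stiffness about $kL_B$, although the loss is only $L_B$-smooth in each block.

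\subsection{Gadgets}
A \emph{gadget} at block $l$ is a finite set of scalar variables, called nodes, each placed in some block. It carries a positive semidefinite matrix $H$ and two vectors $a,b$, all indexed by the nodes. A \emph{$(k,\gamma)$-family} on a set $V$ of blocks has one gadget at each $l\in V$, with the following properties.
\begin{enumerate}
\item[(G1)] The vector $a$ is supported on one node, which lies in block $l$, and $\|a\|^2\le|V|/k$. The vector $b$ has norm $1$, and its part in each block has squared norm at most $1/k$.
\item[(G2)] The kernel of $H$ is spanned by a vector $\zeta$ with $\ip a\zeta=\ip b\zeta=1$ and $\|\zeta\|^2\le3$.
\item[(G3)] The pseudoinverse satisfies $a^\top H^\dagger a\le\gamma^{-2}$ and $b^\top H^\dagger b\le\gamma^{-2}$.
\item[(G4)] The vectors $a,b$ lie in an $H$-invariant subspace on which the triple $(H,a,b)$ is the same for all $l\in V$, up to isometry.
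\end{enumerate}

\begin{lemma}\label{lem:tree}
Fix a $(k,\gamma)$-family on $V$ with $\gamma\ge20\sqrt\mu$, and let $\epsilon\le\mu R^2/100$. Consider the instances with $x_0=0$ and $\|x^*\|=R$ in which
\begin{itemize}
\item each $f_i$ is an $n\gamma^2(1+\|a\|)^2$-smooth convex quadratic,
\item $F$ is $(4\gamma^2/k)$-smooth in each block, and
\item $P$ is the sum of $\frac\mu2\|x\|^2$, a linear function, and copies of the gadget forms $\frac12\xi^\top H\xi$ on disjoint sets of coordinates.
\end{itemize}
An algorithm that solves all of them with at most $N$ expected queries has
\[
N\ge\frac{n|V|\gamma}{240\sqrt\mu}\log\frac{\mu R^2}{32\epsilon}.
\]
\end{lemma}
The proof is in the appendix. It remains to build gadgets.

\subsection{Arbitrary Graphs}
\begin{theorem}\label{thm:lower}
For every graph $G$ and every $\epsilon\le\mu R^2/100$, we have $N_\epsilon\ge nB/2$. If $\Gamma/\sqrt\mu\ge160\,s\,nB$, then also
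\[
N_\epsilon\ge\frac{\Gamma}{1920\,s\sqrt\mu}\log\frac{\mu R^2}{32\epsilon}.
\]
\end{theorem}
\begin{proof}
For the first claim, take blocks of size $n$, $x_0=0$ and $P=\frac\mu2\|x\|^2$. Let $f_i$ be linear in the $i$th coordinate of each block, with coefficients of equal magnitude and independent random signs. Scale them so that the coordinates of $x^*$ are $\pm R/\sqrt{nB}$. A query reveals one sign. After $N$ expected queries, the expected suboptimality is at least $\frac{\mu R^2}2(1-\frac N{nB})$. This forces $N\ge nB/2$.

\emph{Choice of scale.} The numbers $\min\{\omega_l,\sqrt{L/n}\}$ sum to $\Gamma/n$ and differ by a factor at most $\sqrt B$. They fall into at most $s$ dyadic classes. Hence there is $\omega\le\sqrt{L/n}$ such that $V_0=\{l:\omega_l\ge\omega\}$ satisfies $n\omega|V_0|\ge\Gamma/(2s)$. Put
\[
k=\lceil\omega^2/L_B\rceil,\qquad r=\lfloor\sqrt W/\omega\rfloor,\qquad V=\bigcup_{l\in V_0}\Ball(l,r),\qquad\gamma=\omega/4 .
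\]
By \eqref{eq:omega}, each ball in this union has at least $k$ blocks. So $|V|\ge k$, and every $l\in V$ has $k$ distinct blocks within distance $p=2r$.

\emph{Construction.} If $r=0$, then $k=1$, and we use a single node with $H=0$ and $a=b=\zeta=1$. Otherwise, choose $k$ walks of length $p$ from $l$ with distinct endpoints, where a step may stay in place. The nodes are the distinct prefixes $v$ of these walks, each placed in its last block. They form a tree with levels $0,\dots,p$. Let $v'$ be the parent of $v$, and let $\nu_v$ be the fraction of walks with prefix $v$. Put $\kappa_0=\kappa_p=1$, and $\kappa_t=p^{-1/2}$ for $0<t<p$. For $v$ on level $t$, define $\zeta_v=\kappa_t\sqrt{\nu_v}$, and let
\[
\xi^\top H\xi=\frac W{4p}\sum_{v\ne\text{root}}\nu_v\Big(\frac{\xi_v}{\zeta_v}-\frac{\xi_{v'}}{\zeta_{v'}}\Big)^2 .
\]
Let $a$ be the indicator of the root, and let $b$ be $k^{-1/2}$ times the indicator of level $p$.

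\emph{Verification.} Each term of the form involves equal or adjacent blocks. The weights $\nu$ of the children of a node sum to its own weight, and $\nu_v/\zeta_v^2\le p$. Hence $\xi^\top H\xi\le\frac W{4p}\cdot4p\|\xi\|^2$, and the regularizer in Lemma~\ref{lem:tree} has the form \eqref{eq:reg}. Properties (G1) and (G2) hold, with $\|\zeta\|^2=2+(p-1)/p$.

Consider the vectors for which $\xi_v/\zeta_v=\phi_t$ depends only on the level $t$. They form a subspace that contains $a,b,\zeta$ and has the orthonormal basis $(\sqrt{\nu_v}\,1[v\text{ is on level }t])_v$, $0\le t\le p$. For such $\xi$, the entry $(H\xi)_v$ is $\sqrt{\nu_v}$ times a function of the level, so the subspace is invariant. On it,
\[
\xi^\top H\xi=\frac W{4p}\sum_{t=1}^p(\phi_t-\phi_{t-1})^2,\qquad\|\xi\|^2=\sum_t\kappa_t^2\phi_t^2,\qquad\ip a\xi=\phi_0,\qquad\ip b\xi=\phi_p .
\]
This proves (G4). If $\xi\perp\zeta$, then a positively weighted average of the $\phi_t$ is zero. Therefore
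\[
\max\{\phi_0^2,\phi_p^2\}\le\Big(\sum_t|\phi_t-\phi_{t-1}|\Big)^2\le\frac{4p^2}W\,\xi^\top H\xi\le\gamma^{-2}\,\xi^\top H\xi .
\]
Taking $\xi=H^\dagger a$ and $\xi=H^\dagger b$ proves (G3).

Finally, $4\gamma^2/k\le L_B$ and $4n\gamma^2\le L$, so the instances of Lemma~\ref{lem:tree} belong to our class. Also $n|V|\gamma\ge\Gamma/(8s)$. Since $|V|\le B$, the hypothesis gives $\gamma\ge20\sqrt\mu$, and the lemma applies.
\end{proof}

\begin{corollary}\label{cor:main}
For every graph, $N_\epsilon=\tilde\Theta(nB+\Gamma/\sqrt\mu)$ when $\mu>0$ and $\epsilon\le\mu R^2/100$. If the $P_l$ are merely convex, then $N_\epsilon=\tilde\Theta(nB+\Gamma R/\sqrt\epsilon)$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the upper bound in the second, add $\frac{\epsilon}{2R^2}\|x-x_0\|^2$ to $P$ and solve to accuracy $\epsilon/2$. The new minimizer is still within distance $R$ of $x_0$. For the lower bound, the convex class contains the class with $\mu=100\epsilon/R^2$.
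\end{proof}

\subsection{Fused Lasso and Total Variation}
The regularizer in Theorem~\ref{thm:lower} was designed for the proof. In dimensions one and two, a standard penalty suffices. Let $\mathrm{hub}_\delta(t)$ equal $t^2/2$ for $|t|\le\delta$, and $\delta|t|-\delta^2/2$ otherwise. On the $D$-dimensional grid, define
\[
\mathrm{TV}(x)=\frac W{4D}\sum_{\{l,l'\}\in E(G)}\ \sum_{t}\mathrm{hub}_\delta\big([x]_{l,t}-[x]_{l',t}\big),
\]
where $t$ runs over the coordinates of a block. The grid Laplacian has norm at most $4D$, so this coupling is allowed in \eqref{eq:reg}.

\begin{theorem}\label{thm:tv}
Let $G$ be a path ($D=1$) or a square grid ($D=2$). Let $n=1$, $L=BL_B$, $L_B\le W\le BL_B$, $R<\delta/2$ and $\epsilon\le\mu R^2/100$. Put $\omega=\sqrt{L_B}(W/L_B)^{D/(2D+4)}$. There is an absolute constant $c>0$ such that, if $\mu\le c\,\omega^2/s$, solving all instances with $P=\sum_lP_l+\mathrm{TV}$ takes at least
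\[
\frac{c\,B\omega}{\sqrt{s\mu}}\log\frac{\mu R^2}{32\epsilon}
\]
expected queries.
\end{theorem}
\begin{proof}
Let $p=\lfloor(W/L_B)^{1/(D+2)}\rfloor$ and $k=p^D$. Then $k^2\le B$, $kL_B=\Theta(\omega^2)$ and $W\ge p^2kL_B$. Every block $l$ is a corner of a subgrid with $p$ vertices per side. Put one node in each block of this subgrid, and let $H$ be $W/(4D)$ times its Laplacian. Take $a=\sqrt k\,e_l$ and $b=\zeta=\mathbf 1/\sqrt k$. With $V$ the set of all blocks, (G1), (G2) and (G4) hold, and $H^\dagger b=0$.

The subgrid Laplacian has orthonormal cosine eigenvectors indexed by $j\in\{0,\dots,p-1\}^D$. Their squared entries are at most $2^D/k$, and the eigenvalue of index $j$ is at least $4\|j\|^2/p^2$. Since $D\le2$,
\[
a^\top H^\dagger a=O\Big(\frac{p^2}W\sum_{j\ne0}\|j\|^{-2}\Big)=O\Big(\frac s{kL_B}\Big).
\]
So (G3) holds for some $\gamma=\Theta(\omega/\sqrt s)$ with $4\gamma^2/k\le L_B$. The instances of Lemma~\ref{lem:tree} are $L$-smooth by \eqref{eq:group}.

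It remains to realize their regularizer by $\mathrm{TV}$. Give each copy of a gadget its own coordinate $t$ in every block. In that coordinate, let $x_0$ equal $2\delta$ on the subgrid and $0$ elsewhere. Translate the loss and the separable terms by $x_0$. In the region $\|x-x_0\|_\infty<\delta/2$, the Huber terms on edges leaving a subgrid are affine, and we cancel their slopes by linear terms in the $P_l$. All other Huber terms are quadratic there.

In this region, up to a constant, the objective is thus the translated quadratic instance plus a separate quadratic in the unused coordinates, which is minimized at $x_0$. The minimizer of this sum lies in the region because $R<\delta/2$. By convexity it is the global minimizer. The proof of Lemma~\ref{lem:tree} bounds the distance from the output to this point, and then uses only strong convexity. Its conclusion therefore applies.
\end{proof}

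\section{Conclusion}
The cost of a coupled regularizer to a block method is set by how fast balls grow in its coupling graph. Soft blocks with a commutator correction attain this cost, together with acceleration and variance reduction. Our upper and lower bounds differ by a factor $O(\log^3B)$ and in the logarithm of the accuracy. The lower bounds need large blocks, so they do not exclude further gains when each block is a single coordinate. For total variation in dimension three or more, we do not know whether the exponent in \eqref{eq:grid}, which is optimal for the class, is also optimal for that particular penalty.

\appendix
\section{Proof of Lemma~\ref{lem:cover}}
Let $r_l=\sqrt W/\omega_l$. If $\dist(l,l')=t<\infty$, then $\Ball(l',r_l+t)\supseteq\Ball(l,r_l)$. So $\omega=\sqrt W/(r_l+t)$ is admitted in the definition of $\omega_{l'}$, which gives $r_{l'}\le r_l+t$. Thus $l\mapsto r_l$ is $1$-Lipschitz.

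\emph{Construction.} We cover the blocks by \emph{cores}, in phases. A phase starts with $A$ equal to the set of blocks not yet covered. While $A$ is nonempty, pick a center $o\in A$ and put $\delta=r_o/(8s)$. Let $t\ge0$ be the least integer with
\[
|A\cap\Ball(o,4(t+1)\delta)|\le2\,|A\cap\Ball(o,4t\delta)| .
\]
Since $2^s>B$, we have $t\le s-1$. Declare $J=A\cap\Ball(o,4t\delta)$ a core, remove $\Ball(o,4(t+1)\delta)$ from $A$, and define the bump
\[
\theta(l)=\max\{0,\,1-\dist(l,J)/\delta\}.
\]
Each phase covers at least half of the uncovered blocks, so there are at most $s$ phases.

\emph{Overlap.} The support of $\theta$ lies in $\Ball(o,r_o/2)$. Hence every $l$ in this support satisfies
\begin{equation}\label{eq:radii}
\frac{r_o}2\le r_l\le\frac{3r_o}2,\qquad\frac{r_l}{12s}\le\delta\le\frac{r_l}{4s}.
\end{equation}
Suppose that a later bump of the same phase, of width $\delta'$, shares a block with $\theta$. Then $\delta'\le3\delta$ by \eqref{eq:radii}, so its core has a point within distance $4\delta$ of $J$. That point had already been removed from $A$, a contradiction. Each block therefore lies in at most $s$ supports.

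\emph{Normalization.} Number the bumps $\theta_1,\theta_2,\dots$. Let $M_0=0$, $M_c=\max_{c'\le c}\theta_{c'}$ and $\chi_c=M_c-M_{c-1}$, discarding zero functions. Then $0\le\chi_c\le\theta_c$. Also $\sum_c\chi_c\equiv1$, because every block lies in a core.

\emph{Estimates.} Let $o$ be the center of $\theta_c$, let $l\in Q_c$, and let $l'$ be adjacent to $l$. If $r_l\ge2$, then $r_{l'}\ge r_l/2$. By \eqref{eq:radii}, every bump that is nonzero at $l$ or $l'$ then has width at least $r_l/(24s)$. Hence $M_c$ and $M_{c-1}$ each change by at most $24s/r_l$ along this edge, and
\[
|\chi_c(l)-\chi_c(l')|\le48s/r_l\le96s/r_o .
\]
If $r_l<2$, this bound is trivial. So $\sigma_c\le96s\,\omega_o$.

The value $2\omega_o$ is not admitted in \eqref{eq:omega}. Hence either $L<4\omega_o^2$ or $L_B|\Ball(o,r_o/2)|<4\omega_o^2$, and in both cases $\sqrt{L_c}\le2\omega_o$. Finally, $\omega_o\le\frac32\omega_l$ by \eqref{eq:radii}. Together these give $\sqrt{L_c}+\sigma_c\le147s\,\omega_l$. \qed

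\section{Proof of Lemma~\ref{lem:step}}
Fix $c$ and $v$, and write $X,C,\pi$ for $X_c,C_c,\pi_c$. Extend $v$ to all blocks by its defining formula; only $Xv$ affects the step. Put
\[
e=z-z^*,\qquad\bar e=e+\Delta,\qquad g=v-\nabla F(u).
\]
Let $h(\Delta')$ be the value of $\frac12\|z^+-z^*\|^2+\bar F(w^+)$ as a function of the increment $\Delta'$. We first bound $h(\Delta)$.

\emph{The local step.} Subtract \eqref{eq:kkt} from \eqref{eq:local} on the support of $X$, and take the inner product with $X\bar e$. The function $\varphi$ is a sum of $1$-strongly convex functions of single pieces, and $X$ is a nonnegative scalar on each piece. Skew-symmetry gives $\ip{S\bar e}{X\bar e}=-\frac12\ip{C\bar e}{\bar e}$. Therefore
\begin{equation}\label{eq:mono}
\pi\ip\Delta{\bar e}\le-\ip{X\bar e}{\bar e}+\tfrac12\ip{C\bar e}{\bar e}-\ip{\nabla\bar F(u)+g}{X\bar e}.
\end{equation}

\emph{The correction.} Expanding the square gives
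\[
\tfrac12\|\bar e-C\Delta/\pi\|^2=\tfrac12\|e\|^2+\ip\Delta{\bar e}-\tfrac12\|\Delta\|^2-\frac{\ip{C\Delta}{\bar e}}\pi+\frac{\|C\Delta\|^2}{2\pi^2}.
\]
Since $C$ is symmetric and $0\preceq X\preceq I$,
\[
\ip{C\bar e}{\bar e}-2\ip{C\Delta}{\bar e}=\ip{Ce}e-\ip{C\Delta}\Delta,\qquad
\ip{X\bar e}{\bar e}\ge\tfrac12\ip{Xe}e-\|\Delta\|^2 .
\]
Insert \eqref{eq:mono} and use $\|C\|\le\sigma_c\le\pi$ to obtain
\[
\tfrac12\|\bar e-C\Delta/\pi\|^2\le\tfrac12\|e\|^2+\frac{\ip{(C-X)e}e}{2\pi}-\frac{\ip{\nabla\bar F(u)+g}{X\bar e}}\pi-\Big(\frac12-\frac{1+\sigma_c}\pi\Big)\|\Delta\|^2 .
\]
By \eqref{eq:group}, the other term of $h(\Delta)$ is at most
\[
\bar F(u)+\frac{\ip{\nabla\bar F(u)}{X\Delta}}\pi+\frac{\sqrt{L_c}}\pi\|\Delta\|^2 .
\]
Add the two bounds. Use $(1+\sigma_c+\sqrt{L_c})/\pi=1/4$ and $-\ip{Xg}\Delta/\pi\le2\|Xg\|^2/\pi^2+\|\Delta\|^2/8$. The result is
\begin{equation}\label{eq:path}
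h(\Delta)+\frac{\|\Delta\|^2}8\le\tfrac12\|e\|^2+\bar F(u)+\frac{\ip{(C-X)e}e}{2\pi}-\frac{\ip{\nabla\bar F(u)+g}{Xe}}\pi+\frac{2\|Xg\|^2}{\pi^2}.
\end{equation}

\emph{Expectations.} By \eqref{eq:sum}, $\E[X/\pi]=\eta I$ and $\E[C/\pi]=0$. Also $\E[g\mid c]=0$. Let $\ell$ be the linearization of $\bar F$ at $u$. An exact $c$ has $g=0$, and a sampled $c$ has $m\pi_c\ge\sqrt{nL}$. If some $c$ is sampled, then $\sum_cX_c^2\preceq I$ and \eqref{eq:coco} give
\[
\E\frac{2\|Xg\|^2}{\pi^2}\le\frac{2\eta}{\sqrt{nL}}\cdot\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(\tilde x)\|^2\le\alpha_3\big(\bar F(\tilde x)-\ell(\tilde x)\big).
\]
If none is sampled, the first and last expressions both vanish. Next, $\ell\le\bar F$ and $\bar F(x^*)=0$, so
\[
\bar F(u)-\eta\ip{\nabla\bar F(u)}{x-x^*}=\ell(\alpha_1w+\eta x^*+\alpha_3\tilde x)\le\alpha_1\bar F(w)+\alpha_3\ell(\tilde x).
\]
The right side of \eqref{eq:path} therefore has expectation at most $\frac{1-\eta}2\|e\|^2+\alpha_1\bar F(w)+\alpha_3\bar F(\tilde x)$.

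\emph{Inexactness.} On the support of $X$, the function $h$ is nonnegative and has smoothness at most $(5/4)^2+1/16<2$. Hence $\|\nabla h\|^2\le4h$, and
\[
h(\Delta')\le\big(\sqrt{h(\Delta)}+\|\Delta'-\Delta\|\big)^2\le\Big(1+\frac\eta4\Big)\Big(h(\Delta)+\frac4\eta\|\Delta'-\Delta\|^2\Big).
\]
Line~\ref{line:solve} ensures that $\frac4\eta\|\Delta'-\Delta\|^2\le\|\Delta\|^2/8$. Taking expectations completes the proof. \qed

\section{Proof of Lemma~\ref{lem:tree}}
Let $m=n|V|$ and $t_0=\lfloor12N/m\rfloor+1$.

\emph{Step 1: a tree of gadgets.} Consider the words $\tau$ of length $0,\dots,T-1$ over the $m$ letters $(i,l)$, where $1\le i\le n$ and $l\in V$. The depth $T$ is chosen in Step 2. A word ending in $(i,l)$ receives its own copy $\xi_\tau$ of the gadget at $l$. The empty word receives a copy of any gadget. We write $H,a,b$ for the data of the relevant copy. For $|\tau|\le T-2$, define
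\[
\rho_{\tau,i}(\xi)=\frac{\ip b{\xi_\tau}}{\sqrt n}-\frac1{\sqrt{|V|}}\sum_{l\in V}\ip a{\xi_{\tau(i,l)}},
\]
where $\tau(i,l)$ is $\tau$ followed by the letter $(i,l)$. Put
\[
f_i^0(\xi)=\frac{n\gamma^2}2\sum_\tau\rho_{\tau,i}(\xi)^2,\qquad
P^0(\xi)=\frac12\sum_\tau\xi_\tau^\top(H+\mu I)\xi_\tau-J_0\ip a{\xi_\emptyset}.
\]
The two terms of the linear map $\rho$ have operator norms at most $1$ and $\|a\|$. Restricted to one block, each has norm at most $k^{-1/2}$, by (G1). This gives the stated smoothness constants.

\emph{Step 2: the minimizer.} Write $Z_{ab}=a^\top(H+\mu I)^{-1}b$, and similarly $Z_{aa}$ and $Z_{bb}$. By (G4), these numbers are the same for all gadgets. Splitting off the kernel and using (G2) and (G3) gives
\[
Z_{ab}\ge\frac1{3\mu}-\frac1{\gamma^2}\ge\frac1{5\mu},\qquad0\le Z_{aa}+Z_{bb}-2Z_{ab}\le\frac4{\gamma^2},
\]
where the second bound uses $a-b\perp\zeta$. Define $\lambda>0$ by
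\[
2Z_{ab}\cosh\lambda=Z_{aa}+Z_{bb}+\gamma^{-2}.
\]
Then $\lambda^2\le2\cosh\lambda-2\le25\mu/\gamma^2$. Let $J_t=J_0\sinh((T-t)\lambda)/\sinh(T\lambda)$. We claim that the minimizer is
\[
\xi^*_\tau=m^{-t/2}(H+\mu I)^{-1}(J_ta-J_{t+1}b),\qquad t=|\tau|.
\]
Indeed, $J_t+J_{t+2}=2J_{t+1}\cosh\lambda$, so
\[
\rho_{\tau,i}(\xi^*)=\frac{Z_{ab}(J_t+J_{t+2})-(Z_{aa}+Z_{bb})J_{t+1}}{\sqrt{n\,m^t}}=\frac{J_{t+1}}{\gamma^2\sqrt{n\,m^t}} .
\]
Hence the loss and the linear term together have gradient $m^{-t/2}(J_{t+1}b-J_ta)$ in $\xi_\tau$. This includes the last level, because $J_T=0$. The gradient cancels $(H+\mu I)\xi_\tau^*$, which proves the claim.

By (G4), all words of the same length have the same $\|\xi_\tau^*\|$. As $T\to\infty$, the ratio $J_t/J_0$ tends to $e^{-\lambda t}$ from below. Moreover $a-e^{-\lambda}b\ne0$, by (G2). By dominated convergence, the share of $\|\xi^*\|^2$ carried by words of length at least $t_0$ tends to $e^{-2\lambda t_0}$. Fix $T$ so that this share is at least $\frac12e^{-2\lambda t_0}$, and fix $J_0$ so that $\|\xi^*\|=R$.

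\emph{Step 3: hiding the solution.} Let $M$ be $\lfloor2N\rfloor+1$ times the total number of nodes, and let $h=4M$. Replace each node $v$ by a vector $x_v\in\R^h$. Draw independent Haar orthogonal $h\times h$ matrices $U_\tau$ for $\tau\ne\emptyset$, and let $U_\emptyset=I$. For a node $v$ of the word $\tau$, call $U_\tau^\top x_v$ its \emph{hidden vector}.

Define $f_i$ by applying $f_i^0$ to each of the $h$ coordinates of the hidden vectors and summing. Define $P$ in the same way, but keep the linear term in the first coordinate only. The quadratic part of $P$ is invariant under the $U_\tau$, so $P$ does not depend on them. Pad the blocks to equal size with unused coordinates. The smoothness constants are unchanged, and the minimizer is $x_v^*=\xi_v^*U_\tau e_1$.

\emph{Step 4: what the queries reveal.} We run the algorithm for at most $2N$ queries and generate the $U_\tau$ only as they are needed. This is the technique behind reductions from adaptive algorithms to Krylov methods, as in \cite{chewi}. At any time, $U_\tau$ has been fixed on a subspace $\mathcal K_\tau$, which is initially zero for $\tau\ne\emptyset$. Given the past, the $U_\tau$ are independent, and each maps $\mathcal K_\tau^\perp$ onto $(U_\tau\mathcal K_\tau)^\perp$ by a uniformly random isometry.

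Draw $M$ independent standard Gaussian vectors in $\R^h$ in advance, and let $\mathcal Z$ be their span. At each query, and at the output, we reveal the hidden vectors of all nodes, one at a time. If $x_v$ has a nonzero component orthogonal to $U_\tau\mathcal K_\tau$, its direction has a uniformly random preimage in $\mathcal K_\tau^\perp$. We generate this preimage by projecting the next unused Gaussian vector onto $\mathcal K_\tau^\perp$ and normalizing. Thus $\mathcal K_\tau$ grows by a vector of $\mathcal Z$. At most $M$ Gaussian vectors are used.

To answer the query $(i,l,x)$, we compute the gradient of $f_i$ with respect to the hidden vector of each node in block $l$. We add this gradient to the relevant $\mathcal K_\tau$ and generate its image under $U_\tau$.

Call a word \emph{reached} if it is a subsequence of the pairs $(i,l)$ queried so far. The empty word is reached, and every extension of an unreached word is unreached. We claim that
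\begin{equation}\label{eq:inv}
\mathcal K_\tau\subseteq\mathcal Z\quad\text{for every unreached }\tau .
\end{equation}
Revealing hidden vectors preserves \eqref{eq:inv}. Now let $\tau$ be unreached after the query $(i,l,x)$. At most two terms of $f_i$ contribute to the gradient at its nodes in block $l$. The term $\rho_{\tau,i}$ involves only $\tau$ and its children, which are unreached. The term $\rho_{\tau',i}$ of the parent $\tau'$ contributes only if $\tau=\tau'(i,l)$, by (G1). In that case $\tau'$ was unreached before the query, and so were all its children. The gradient is therefore a combination of hidden vectors in $\mathcal Z$. This proves \eqref{eq:inv}.

\emph{Step 5: counting.} Let $\mathcal A$ be the event that the algorithm stops within $2N$ queries. By Markov's inequality, $\Pr(\mathcal A)\ge1/2$. On $\mathcal A$, whatever the query sequence, the fraction of reached words of any given length $t\ge t_0$ is at most
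\[
\binom{\lfloor2N\rfloor}{t_0}m^{-t_0}\le\Big(\frac{2eN}{t_0m}\Big)^{t_0}<\frac12 .
\]
For a node $v$ of an unreached word, \eqref{eq:inv} gives $\|\hat x_v-x_v^*\|\ge|\xi_v^*|\,\dist(e_1,\mathcal Z)$. The projection of $e_1$ onto $\mathcal Z$ has expected squared norm $M/h=1/4$. So $\E[1_{\mathcal A}\,\dist(e_1,\mathcal Z)^2]\ge1/4$. Combining these facts with Step 2,
\[
\E\|\hat x-x^*\|^2\ge\tfrac12\cdot\tfrac12e^{-2\lambda t_0}R^2\cdot\tfrac14 .
\]
Strong convexity now gives $\epsilon\ge\frac{\mu R^2}{32}e^{-2\lambda t_0}$. Since $\lambda\le5\sqrt\mu/\gamma$,
\[
t_0\ge\frac\gamma{10\sqrt\mu}\log\frac{\mu R^2}{32\epsilon}\ge2 .
\]
Finally, $12N/m\ge t_0-1\ge t_0/2$, which yields the stated bound. \qed

\end{document}
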